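\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\post}{\mathsf p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf The Price of Assuming Obliviousness in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\widetilde O(\sqrt{dT})$ regret of linear contextual bandits with finitely many actions rests on the assumption that the action sets are fixed in advance. We ask whether a policy can profit from this assumption without depending on it. Let $R(b)$ be the worst-case regret of a policy when the action sets may use $b$ nats of feedback from the interaction, so that $b=0$ is the oblivious model and $b=\infty$ the adaptive one. For dimension $d$, horizon $T\ge d^3$ and polynomially many (more than $d^4$) actions per period, we
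(1) show that every policy satisfies $R(0)\cdot R(b)=\widetilde\Omega(dT\sqrt{\min\{b,d\}})$, and
(2) give a one-parameter family of policies that attains this trade-off for all $b$ simultaneously.
It follows that the minimax regret grows as $b^{1/4}\sqrt{dT}$ until $b=d$, and that no policy is minimax-optimal in both models. Any policy with the optimal oblivious rate has adaptive regret $\widetilde\Omega(d\sqrt T)$, although $\widetilde O(d^{3/4}\sqrt T)$ is achievable. The lower bound comes from an adaptive adversary that cannot be told from an oblivious one, even in hindsight.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a policy repeatedly picks one of $n$ feature vectors in $\mathbb R^d$ and collects a noisy linear reward. For arbitrary action sets the optimal regret is $\widetilde\Theta(d\sqrt T)$. For polynomially many actions, the layered algorithms of \cite{auer,chu,lwz} improve this to $\widetilde O(\sqrt{dT})$. The improvement requires the action sets to be \emph{oblivious}, that is, unaffected by the interaction. Without this assumption the minimax regret is $\widetilde\Theta(d^{3/4}\sqrt T)$ for $n\ge d$, as Jin \cite{jin} recently proved.

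A decision maker seldom knows which of the two models applies. The candidates shown to a recommender, for example, are often produced by another system that observes some of the same outcomes. Two questions arise. How quickly does the oblivious rate deteriorate as feedback reaches the action sets? And can one policy achieve the oblivious rate when the assumption holds, and the adaptive rate when it fails?

In this paper we answer both questions, up to logarithmic factors, for polynomially large action sets. The answer to the second is negative, and we determine the whole trade-off (see Table \ref{tab}).

\subsection{Problem formulation and regret profiles}

We use the model of Li, Wang and Zhou \cite{lwz}. The unknown parameter $\theta\in\mathbb R^d$ has Euclidean norm $\|\theta\|\le1$. In period $t\in[T]$ the policy sees a list $\mathcal A_t$ of at most $n$ vectors $x_{it}$ in the unit ball. It plays $x_t=x_{i_t,t}$ and receives $r_t=\ip{x_t}{\theta}+\varepsilon_t$. The noise variables are independent, centered and sub-Gaussian with variance proxy $1$. With $x_t^*$ a best action in $\mathcal A_t$, the regret is $R^T=\sum_t\ip{x_t^*-x_t}{\theta}$.

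An \emph{adversary} consists of $\theta$, the noise distributions, and a randomized rule that generates $\mathcal A_t$ from the earlier action sets, actions and rewards. It is \emph{oblivious} if the rule ignores the actions and rewards. We grade adversaries by their distance from this case.

\begin{definition}
An adversary is \emph{$b$-adaptive} if there is an oblivious adversary, with the same $\theta$ and noise distributions, such that for every policy the respective laws $\Pr$ and $\overline\Pr$ of the run satisfy $\Pr\le e^b\,\overline\Pr$. Every adversary is $\infty$-adaptive.
\end{definition}

For example, an adversary that receives $b$ bits about the interaction follows one of $2^b$ sequences prepared in advance. It is $b$-adaptive, by comparison with the adversary that picks one of these sequences uniformly at random. The \emph{regret profile} of a policy $\pi$ is the nondecreasing function
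\[
R_\pi(b):=\sup\{\E[R^T]:\text{the adversary is $b$-adaptive}\},\qquad b\in[0,\infty].
\]
The minimax regret of \cite{lwz} is $\inf_\pi R_\pi(0)$.

\paragraph{Asymptotic notations.} We write $b_*=\min\{b,d\}$. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\lesssim,\gtrsim,O(\cdot)$ hide such constants, and a tilde also hides powers of $\log(nT)$. The orthogonal projection onto a subspace $U$ is $P_U$.

\subsection{Related works}

For oblivious action sets, Auer \cite{auer} and Chu et al.\ \cite{chu} obtained $\widetilde O(\sqrt{dT})$ regret by partitioning the data into layers. Li, Wang and Zhou \cite{lwz} determined the logarithmic factors up to iterated logarithms. For adaptive action sets, OFUL \cite{aps} has regret $\widetilde O(d\sqrt T)$ and SquareCB \cite{fr} has regret $\widetilde O(\sqrt{ndT})$.

The closest work is that of Jin \cite{jin}, who showed that the adaptive minimax regret under Gaussian noise is $\widetilde\Theta(\min\{n,d\}^{1/4}\sqrt{dT})$ for $T\ge d^2$. We use two ideas from that paper. The first is to run exponential weights \cite{acfs} over sequences of ``repairs'' to a ridge estimate, with a leverage correction as in \cite{zl}. The second is to hide a good action by correlating it with the posterior error. Jin's results concern the adaptive model alone. They do not cover limited feedback, and they leave room for a policy that notices adaptivity and then changes course.

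Our definition of $b$-adaptivity is modeled on max-information \cite{dwork}. Adversaries with a few bits of advice have been studied for streaming algorithms \cite{sss}. Simultaneous guarantees for stochastic and adversarial \emph{rewards} are treated in \cite{bs,ac}, and trade-offs between regrets against different arms in \cite{pareto}. Our rewards are stochastic and well specified throughout.

\subsection{Our results}

\begin{theorem}[Upper bound]\label{thm:ub}
For all $n,d,T$ and every $\rho\ge1$ there is a policy $\pi_\rho$ such that, for all $b\in[0,\infty]$,
\[
R_{\pi_\rho}(b)\lesssim\Big(\rho+\frac{\sqrt{b_*}}{\rho}\Big)\sqrt{dT}\,\ln^2(2nT).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $d\ge2$, $n>d^4$ and $T\ge d^3$. For every policy $\pi$ and every $b\in[0,\infty]$,
\[
R_\pi(0)\cdot R_\pi(b)\gtrsim\frac{dT\sqrt{b_*}}{\ln^{5/2}T}.
\]
This holds even if the noise is known to be standard Gaussian.
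\end{theorem}

In this range every policy also has $R_\pi(b)\ge R_\pi(0)\gtrsim\sqrt{dT}$, by the lower bound for $d$-armed bandits \cite[Theorem 15.2]{ls}. We obtain the following consequences.

\begin{corollary}\label{cor}
Let $d\ge2$, $n>d^4$ and $T\ge d^3$.
\begin{enumerate}
\item[(a)] The minimax regret against $b$-adaptive adversaries is $\widetilde\Theta((1+b_*)^{1/4}\sqrt{dT})$.
\item[(b)] If $R_\pi(0)=\widetilde O(\sqrt{dT})$, then $R_\pi(\infty)=\widetilde\Omega(d\sqrt T)$.
\item[(c)] If $R_\pi(\infty)=\widetilde O(d^{3/4}\sqrt T)$, then $R_\pi(0)=\widetilde\Omega(d^{3/4}\sqrt T)$.
\item[(d)] For any $\pi$, the choice $\rho=\max\{1,R_\pi(0)/\sqrt{dT}\}$ gives $R_{\pi_\rho}(b)=\widetilde O(R_\pi(b))$ for all $b$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering
\caption{Previous results and our results, for $n>d^4$ and $T\ge d^3$.}\label{tab}
\begin{tabular}{l|l|l}
\hline
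Adversary & Optimal guarantee & Source\\\hline
Oblivious & $R(0)=\widetilde\Theta(\sqrt{dT})$ & \cite{auer,chu,lwz}\\
Adaptive & $R(\infty)=\widetilde\Theta(d^{3/4}\sqrt T)$ & \cite{jin}\\
$b$-adaptive & $R(b)=\widetilde\Theta((1+b_*)^{1/4}\sqrt{dT})$ & this paper\\
Oblivious or adaptive & $R(0)R(\infty)=\widetilde\Theta(d^{3/2}T)$ & this paper\\
Unknown $b$ & $R(b)=\widetilde\Theta(R(0)+dT\sqrt{b_*}/R(0))$ & this paper\\\hline
\end{tabular}
\end{table}

By part (b), any policy that keeps the oblivious rate of SupLinUCB is no better than OFUL against adaptive action sets. By part (c), any policy that is optimal for adaptive action sets gains nothing, in the worst case, from obliviousness. Part (d) says that the profiles in Theorem \ref{thm:ub} exhaust the Pareto frontier.

\begin{remark}
The policies $\pi_\rho$ are not computationally efficient. We have not optimized the logarithms or the condition $n>d^4$, and we do not determine the frontier for smaller $n$.
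\end{remark}

\subsection{Techniques and insights}

For the upper bound, we show that a ridge estimate needs only $O(1+b/\alpha^2)$ repairs to stay within $\alpha$ standard errors of the truth on every offered action. This requires that the policy never lets a regression influence its own design. We therefore use a chain of layers, each of which collects data for the next.

The lower bound follows a simple count. Suppose that all actions but one appear to be suboptimal by $\Delta$. The policy can afford to try them $D\approx R_\pi(0)/\Delta$ times, which leaves an error $\tau\approx\sqrt{d/D}$ in a typical direction. Hiding a good action in this error costs the adversary $\nu\approx\Delta^2/\tau^2$ nats and as many dimensions. Finding the action takes about $d/\Delta^2$ trials, so the adversary needs about $D\Delta^2/d\approx\nu$ hidden actions in all. It can afford them if $\nu^2\le b_*$, that is, if $R_\pi(0)\cdot\Delta T\le dT\sqrt{b_*}$.

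This count is valid only while the policy believes the adversary to be oblivious. The main difficulty is thus to keep the \emph{total} evidence of adaptivity below a small constant. The policy can explore in unannounced bursts, and it can use new data to audit old actions. Our adversary withdraws the hidden action just before it could be found, and never offers that direction again. It disguises each withdrawal as one of many random withdrawals that the oblivious adversary also makes. After each withdrawal it returns the policy's posterior to the oblivious one, so that little evidence accumulates.

\section{Upper bounds}

In this section $L=\ln(2nT)$, $\eta=\rho/\sqrt{dT}$, $\beta=\eta T$ and $\mu(x)=\ip x\theta$. We assume $\eta d\le1/23$, since otherwise Theorem \ref{thm:ub} follows from $R^T\le2T$.

\subsection{The SupRepair algorithm}

\paragraph{Layers.} There are $\zeta_0=1+\lceil\log_2T\rceil$ layers. Put $q_\zeta=2^{\zeta-1}/(2^{\zeta_0}-1)$, so that $\sum_{\zeta=1}^{\zeta_0}q_\zeta=1$ and $q_0\le1/T$. For $0\le\zeta\le\zeta_0$, regression $\zeta$ keeps statistics $\Lambda_\zeta$ and $\lambda_\zeta$, initially $I$ and $0$. Regression $0$ is never updated. We suppress time indices and write
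\[
\omega_\zeta(x)=(x^\top\Lambda_\zeta^{-1}x)^{1/2},\qquad B_\zeta(x)=\min\{16,\beta\,\omega_\zeta(x)^2\}.
\]
Layer $\zeta$ uses the estimates of regression $\zeta-1$ and supplies the data of regression $\zeta$.

\paragraph{Experts.} An expert $e$ consists of an integer $\alpha\ge1$ and a chronological list of $m\ge0$ \emph{repairs} $(t,i,s)\in[T]\times[n]\times\{\pm1\}$. Its initial weight is $w_0(e)=2^{-\alpha-m-1}(2nT)^{-m}$, and these weights sum to at most one. In layer $\zeta$ the expert keeps an offset $c_e$, initially zero. The repair $(t,i,s)$ adds $s\alpha x_{it}/\omega_{\zeta-1}(x_{it})$ to $c_e$ when $\mathcal A_t$ is revealed, and is skipped if this vector is undefined. The expert recommends the action
\begin{equation}\label{eq:rec}
x^e\in\arg\max_{x\in\mathcal A_t}\Big\{\operatorname{clip}_{[-1,1]}\big(x^\top\Lambda_{\zeta-1}^{-1}(\lambda_{\zeta-1}+c_e)\big)-\tfrac18B_{\zeta-1}(x)+B_\zeta(x)\Big\}.
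\end{equation}

\paragraph{The policy $\pi_\rho$.} Every layer has its own weights $w(e)$. In period $t$:
\begin{enumerate}
\item For each layer $\zeta$, let $\tilde p_\zeta$ be the law of $x^e$ when $e$ is drawn in proportion to its weight. Let $p_\zeta=(1-\eta d)\tilde p_\zeta+\eta d\,p^{\rm G}$, where $p^{\rm G}$ is a G-optimal design on $\mathcal A_t$ (Appendix, (T2)).
\item Draw a layer $\zeta$ with probability $q_\zeta$, toss a fair coin, and play $x_t\sim p_\zeta$.
\item On heads, the period is \emph{recorded}: add $x_tx_t^\top$ to $\Lambda_\zeta$ and $r_tx_t$ to $\lambda_\zeta$.
\item On tails, it is a \emph{learning} period of layer $\zeta$. Let $\Gamma=\E_{x\sim p_\zeta}[xx^\top]$, $\hat\mu(x)=x^\top\Gamma^+x_tr_t$ and $h(x)=x^\top\Gamma^+x$. Multiply each weight $w(e)$ of this layer by $\exp\{\eta[\hat\mu(x^e)+B_\zeta(x^e)+3\eta h(x^e)]\}$.
\end{enumerate}

\subsection{Regret analysis}

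\subsubsection{Counting the repairs}

Fix a regression $(\Lambda,\lambda)$ with widths $\omega$, and an integer $\alpha$ with $\alpha^2\ge16L$. The \emph{ideal expert} is built as follows. In period $t$, as long as some action has error $\ip{x_{it}}{\Lambda^{-1}(\lambda+c_e)-\theta}$ of absolute value greater than $\alpha\omega(x_{it})$, append the repair $(t,i,s)$ with $s$ opposite in sign to that error. Let $M$ be the total number of repairs.

\begin{lemma}\label{lem:repairs}
Against a $b$-adaptive adversary, $\E M\le\min\{(1+2dL)/\alpha^2,\ 2+16b/\alpha^2\}$.
\end{lemma}
\begin{proof}
Let $\xi=\lambda-\Lambda\theta=\sum_sx_s\varepsilon_s-\theta$, where the sum is over the periods recorded so far.

The first bound is the potential argument of \cite{jin}. The quantity $(\xi+c_e)^\top\Lambda^{-1}(\xi+c_e)$ is initially at most one. A repair lowers it by at least $2\alpha^2-\alpha^2$. A recorded period raises its conditional expectation by at most $\omega(x_t)^2$, and these terms sum to at most $2dL$ by (T1).

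For the second bound, first let the adversary be oblivious. Condition on the action sets, on the internal randomness of the policy, and on the noise of all periods not recorded in this regression. Layers $1,\dots,\zeta$ never read the rewards recorded in regression $\zeta$. Hence the design of the regression is now fixed, and its noise variables remain independent.

Fix a list of $m\ge1$ repairs. Let $y_j$ be the vector added by the $j$th repair, and let $\Lambda_{(j)},\xi_{(j)}$ be the statistics at its time $t_j$. Put
\[
Y=\sum_jy_j^\top\Lambda_{(j)}^{-1}\xi_{(j)},\qquad Q=\sum_{j,j'}y_j^\top\Lambda_{(\max\{j,j'\})}^{-1}y_{j'}.
\]
With $u_s=\sum_{j:t_j>s}\Lambda_{(j)}^{-1}y_j$, we have
\[
Y=-\ip{u_0}\theta+\sum_s\ip{u_s}{x_s}\varepsilon_s,\qquad\|u_0\|^2+\sum_s\ip{u_s}{x_s}^2=Q.
\]
If the ideal expert begins with this list, then $y_j^\top\Lambda_{(j)}^{-1}(\xi_{(j)}+\sum_{j'<j}y_{j'})\le-\alpha^2$ for every $j$. Summing, and using $y_j^\top\Lambda_{(j)}^{-1}y_j=\alpha^2$, we get
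\[
Y\le-(Q+m\alpha^2)/2\le-\alpha\sqrt{mQ}.
\]
This is impossible if $Q=0$. Otherwise it has probability at most $e^{-(\alpha\sqrt m-1)^2/2}\le e^{-m\alpha^2/8}$. A union bound over the $(2nT)^m$ lists gives $\Pr[M\ge m]\le e^{-m\alpha^2/16}$.

Against a $b$-adaptive adversary we therefore have $\Pr[M\ge m]\le\min\{1,e^{b-m\alpha^2/16}\}$. Summing over $m$ completes the proof.
\end{proof}

\subsubsection{Competing with an expert chosen in hindsight}

\begin{lemma}\label{lem:master}
Fix a layer $\zeta$, and let $\sum'$ denote summation over its learning periods. For any expert $e^*$, which may depend on the whole run,
\[
\E{\sum}'\big[(\mu+B_\zeta)(x^{e^*})-\ip{p_\zeta}{\mu+B_\zeta}\big]\le\frac2\eta\,\E\ln\frac1{w_0(e^*)}+C\eta dT.
\]
\end{lemma}
\begin{proof}
By (T2), $|\eta x^\top\Gamma^+x'|\le1$ for all $x,x'\in\mathcal A_t$. For $|a|,|\mu|\le1$ we have $\E e^{a(\mu+\varepsilon)}\le e^{a\mu+a^2/2}\le1+a\mu+3a^2$. So in a learning period, conditionally on the past,
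\begin{equation}\label{eq:mgf}
\E\,e^{\pm\eta\hat\mu(x)}\le e^{\pm\eta\mu(x)+3\eta^2h(x)}.
\end{equation}
Let $y=\eta(\mu+B_\zeta)+6\eta^2h$, so that $|y|\le23\eta\le1$. By Jensen's inequality and \eqref{eq:mgf}, the logarithm of the total weight increases in expectation by at most
\[
\ln\ip{\tilde p_\zeta}{e^y}\le\ip{\tilde p_\zeta}{y+y^2}\le\eta\ip{p_\zeta}{\mu+B_\zeta}+C\eta^2d,
\]
where we used $\ip{\tilde p_\zeta}h\le2\ip{p_\zeta}h\le2d$.

Next let $\Phi=\sum_ew_0(e)\exp\{\eta\sum'(\mu-\hat\mu-3\eta h)(x^e)\}$. By \eqref{eq:mgf}, $\E\Phi\le1$. Keeping only the term of $e^*$, both in $\Phi$ and in the final total weight, shows that the logarithm of that weight is at least
\[
2\ln w_0(e^*)-\ln\Phi+\eta{\sum}'(\mu+B_\zeta)(x^{e^*}).
\]
Compare the two bounds and use $\E\ln\Phi\le0$.
\end{proof}

\subsubsection{Putting it together}

Take $\alpha=\lceil4\sqrt L(1+b_*)^{1/4}\rceil$, and in layer $\zeta$ let $e^*$ be the ideal expert of regression $\zeta-1$. Lemma \ref{lem:repairs} gives $\E M\lesssim\sqrt{1+b_*}$, and so $\E\ln(1/w_0(e^*))\lesssim L\sqrt{1+b_*}$.

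On every offered action, the clipped estimate of $e^*$ errs by at most
$\min\{2,\alpha\omega_{\zeta-1}(x)\}\le B_{\zeta-1}(x)/8+2\alpha^2/\beta$.
By \eqref{eq:rec},
\begin{equation}\label{eq:expert}
(\mu+B_\zeta)(x^{e^*})\ge(\mu+B_\zeta)(x_t^*)-\tfrac14B_{\zeta-1}(x_t^*)-4\alpha^2/\beta.
\end{equation}
Define $X_0=q_0\E\sum_tB_0(x_t^*)\le16$ and, for $\zeta\ge1$,
\[
X_\zeta=q_\zeta\,\E\sum_{t=1}^T\big[\mu(x_t^*)-\ip{p_\zeta}\mu+B_\zeta(x_t^*)\big].
\]
Given the past and $\mathcal A_t$, period $t$ is a learning period of layer $\zeta$ with probability $q_\zeta/2$. It is recorded in regression $\zeta$ with the same probability, so (T1) gives $\frac12q_\zeta\E\sum_t\ip{p_\zeta}{B_\zeta}\le2\beta dL$. Combining this with Lemma \ref{lem:master}, inequality \eqref{eq:expert} and $q_\zeta=2q_{\zeta-1}$ yields
\[
X_\zeta\le\tfrac12X_{\zeta-1}+C\Big(\beta dL+\eta dT+\frac{L\sqrt{1+b_*}}\eta\Big)
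\le\tfrac12X_{\zeta-1}+CL\sqrt{dT}\Big(\rho+\frac{\sqrt{b_*}}\rho\Big).
\]
Since $\E[R^T]\le\sum_{\zeta=1}^{\zeta_0}X_\zeta$ and $\zeta_0\lesssim L$, Theorem \ref{thm:ub} follows.\qed

\section{Lower bounds}

We first describe a random oblivious instance (Sec.~\ref{sec:null}) and prove three facts about its posteriors (Sec.~\ref{sec:gauss}). We then construct an adaptive adversary (Sec.~\ref{sec:attack}), show that it imitates the oblivious instance (Sec.~\ref{sec:epoch}), and compare the two regrets (Sec.~\ref{sec:avg}).

\subsection{Construction of the oblivious instances}\label{sec:null}

\paragraph{Parameters.} Fix $\pi$ and $b$. In this section $L=\ln T$, and $\kappa$ is a sufficiently small universal constant. The constants $c,C$ and those hidden in $O(\cdot)$ do not depend on $\kappa$. Put $\bar R=\max\{R_\pi(0),\sqrt{dT}\}\lesssim R_\pi(0)$ and
\[
\nu=\frac{\kappa^2\sqrt{b_*}}{L^{3/2}},\qquad\delta=\frac{\nu\sqrt d}{3600\bar R},\qquad\Delta=\frac{\delta\sqrt d}{36},\qquad D=\frac\nu{\delta^2},\qquad\tau^2=\frac dD.
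\]
Then $D\Delta=100\bar R$, $\delta\sqrt d=\tau\sqrt\nu$ and $\delta^2\le\nu^2/T$. As $\bar R\Delta T\gtrsim\nu dT$, it suffices to prove
\begin{equation}\label{eq:goal}
R_\pi(b)\gtrsim\Delta T.
\end{equation}
We may assume $\nu\ge L/\kappa$, because otherwise the theorem follows from $R_\pi(0)^2\gtrsim dT$. In particular $d\ge L^5/\kappa^6$. We may also assume $D\le T/8$, because otherwise $R_\pi(b)\gtrsim\bar R>\Delta T/800$. Using $T\ge d^3$, we have $\delta\le\tau$, $\tau\sqrt d\le1/4$ and $4\Delta\le1$.

\paragraph{Epochs and stages.} Time is divided into $J$ \emph{epochs}, each made of $S$ \emph{stages} of $\ell$ periods, where
\[
\ell=\lfloor\kappa/(\delta L)^2\rfloor\ge2,\qquad J=\lceil2D/\ell\rceil,\qquad S=\lfloor T/(J\ell)\rfloor.
\]
Thus $J\ell\le3D$, $J\le6\nu L^2/\kappa$ and $JS\ell\ge T/2$. Leftover periods offer only the zero vector. We also set $N=d^4$, $K=\lceil40L\rceil$ and $k=\lceil C_0\nu\rceil$, where $C_0$ is the universal constant required by Lemma \ref{lem:widen}.

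\paragraph{The oblivious process.} The parameter is $e_0/2+\theta$, where $e_0$ is a unit vector and $\theta\sim\cN(0,\tau^2I)$ on $e_0^\perp$. The noise is standard Gaussian. The process maintains an \emph{active space} $U$, initially $e_0^\perp$. We write $\gamma$ for the standard Gaussian law on the current $U$. Each epoch runs as follows.
\begin{enumerate}
\item Replace $U$ by a uniformly random subspace of codimension $k$ in $U$.
\item Draw a uniformly random \emph{working space} $W\subset U$ of dimension $\lfloor d/4\rfloor$, and draw $g_1,\dots,g_N\sim\gamma$.
\item In each stage, offer the \emph{safe} action $4\Delta e_0$, whose mean is $2\Delta$, and the $N$ \emph{risky} actions $P_Wg_i/(2\sqrt d)$. A risky action of norm greater than one is replaced by zero. At the end of the stage, draw a \emph{list} of $K$ independent pairs $(i,h)\sim\mathrm{Unif}[N]\otimes\gamma$. Intersect $W$ with $g_i^\perp\cap h^\perp$ for each listed pair.
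\item At the end of the epoch, intersect $U$ with $g_i^\perp\cap h^\perp$ for all pairs listed during the epoch.
\end{enumerate}
The total number of dimensions removed is at most
\[
Jk+2KT/\ell\le C\nu^2L^3/\kappa\le C\kappa^3d\le d/100.
\]

A \emph{history} $\cH$ contains all subspaces, vectors $g_i$, lists, actions and rewards so far. In the oblivious process, the posterior $\post_\cH$ of $\theta$ is Gaussian with precision $\tau^{-2}I+\sum x_tx_t^\top$, summed over the risky pulls. We use $\post_\cH$ for this same function of $\cH$, however $\cH$ was generated. If $\cH$ has at most $D$ risky pulls, then the covariance $\Sigma$ of the marginal of $\post_\cH$ on any subspace satisfies
\begin{equation}\label{eq:cov}
\Sigma\preceq\tau^2I,\qquad\tr\Sigma^{-1}\le2D=2d/\tau^2=2\nu/\delta^2.
\end{equation}

Call an event \emph{rare} if its probability is $O(1/d)$. Call two laws \emph{close} if their total variation distance is $O(1/d)$. We use the concentration bounds (T3) without further comment.

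\subsection{Three properties of Gaussian posteriors}\label{sec:gauss}

The first lemma makes room for a hidden action. By choosing which $k$ dimensions to remove, an adversary can add an independent Gaussian perturbation to the posterior on the others.

\begin{lemma}\label{lem:widen}
Let $d/2\le\dim U\le d$, and let $\cN(\mu,\Sigma)$ be a law on $U$ satisfying \eqref{eq:cov}. There is a randomized rule that maps $\theta\in U$ to a subspace $U'$ of codimension $k$ in $U$ such that:
\begin{enumerate}
\item[(a)] for every $\theta$, the law of $U'$ is at most $1+e^k$ times the uniform law;
\item[(b)] if $\theta\sim\cN(\mu,\Sigma)$, the law of $(U',P_{U'}\theta)$ is close to that of $(U'',P_{U''}\theta+y)$, where $U''$ is uniform, $y\sim\cN(0,2\delta^2I)$ on $U''$, and $(U'',y)$ is independent of $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw a uniform $(k+1)$-dimensional subspace $F\subset U$ and a uniform unit vector $v^0\in F$. Independently, draw $R$ distributed as $\sqrt2\delta$ times a chi variable with $\dim U-k$ degrees of freedom. For a unit vector $v\in F$, write $U(v)=(U\cap F^\perp)\oplus\mathbb Rv$. By rotation invariance, $(U(v^0),Rv^0)$ has the law of $(U'',y)$. We shall output $U'=U(v)$ for a modification $v$ of $v^0$.

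Let $H\subset F$ be spanned by the $\lceil(k+1)/2\rceil$ lowest eigenvectors of the quadratic form $\Sigma^{-1}$ on $F$. Outside a rare event, $\tr(P_F\Sigma^{-1}P_F)\le Ck/\tau^2$; on that event take $v=v^0$. Otherwise $\|\Sigma^{-1/2}P_H\|_{\rm op}\le1/s$ with $s=c\tau$, which means $s^2P_H\preceq\Sigma$. Given $F$, we can thus represent the law of $\theta$ as that of $\theta'+sz$, with $z$ standard Gaussian on $H$ and independent of $\theta'$. The rule samples $z$ from its conditional law given $\theta$.

Write $v^0=w+\lambda u^0$, where $w\perp H$, $\lambda>0$ and $u^0$ is a unit vector of $H$. Let
\[
\sigma=\ip{u^0}z+R/(s\lambda).
\]
If $|\sigma|\le\|z\|/2$, let $u$ be the unit vector with $\ip uz=\sigma$ whose component orthogonal to $z$ points in the same direction as that of $u^0$. Otherwise let $u=u^0$. Put $v=w+\lambda u$. The second case is rare if $C_0$ is large enough. Indeed, outside a rare event we have $\lambda\ge1/2$, $R\le2\tau\sqrt\nu$, $\|z\|\ge\sqrt k/2$ and $|\ip{u^0}z|\le\|z\|/4$.

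Given $(F,z,w,R)$, the cosine $t$ between $u^0$ and $z$ has density proportional to $(1-t^2)^{(\dim H-3)/2}$. On $[-1/2,1/2]$ this is at least $e^{-k}$ times its maximum. The rule either translates $t$ into this interval or leaves it unchanged, which proves (a).

For (b), condition on $(F,\theta',w,R)$. The construction commutes with rotations of $H$. Hence $u$, like $u^0$, is uniform and independent of $\ip{u^0}z$. Outside the rare cases,
\begin{align*}
P_{U(v)}\theta&=P_{U(v)}\theta'+s\lambda\ip{u^0}z\,v+Rv,\\
P_{U(v^0)}\theta+Rv^0&=P_{U(v^0)}\theta'+s\lambda\ip{u^0}z\,v^0+Rv^0.
\end{align*}
The right-hand sides, paired with $U(v)$ and $U(v^0)$ respectively, have the same law.
\end{proof}

\paragraph{The smoothed model.} Fix a history $\cH$ with at most $D$ risky pulls at the start of an epoch. The \emph{exit} of the epoch is the end of the first stage by which the epoch contains at least $\ell$ risky pulls, or the end of the last stage if there is none. At most $2\ell$ risky pulls of the epoch precede the exit. Let $\cF$ be the history at the exit, just before the list of that stage is drawn.

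Let $U$ be the active space after step 1, and let $\cN(\mu,\Sigma)$ be the marginal of $\post_\cH$ on $U$. In the \emph{smoothed model}, subspaces, vectors and lists are drawn as in the oblivious process. Until the exit, however, rewards are generated with $\theta$ replaced by
\begin{equation}\label{eq:smooth}
\vartheta+\delta(g+h),\qquad(\vartheta,g,h)\sim\cN(\mu,\Sigma)\otimes\gamma\otimes\gamma,
\end{equation}
drawn independently of steps 2 and 3.

Call the working space drawn in step 2 \emph{regular} if $x^\top\Sigma x\ge\tau^2\|x\|^2/5000$ for all $x$ in it. Irregularity is rare. Indeed, by \eqref{eq:cov} at most $d/100$ eigenvalues of $\Sigma$ are below $\tau^2/200$, and the other eigenvectors span at least $0.97d$ dimensions. Write $W$ as the range of a Gaussian matrix. By the singular value bounds in (T3), outside a rare event every $x\in W$ has a projection of length at least $\|x\|/5$ on that span.

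On a regular working space, the perturbation in \eqref{eq:smooth} is nearly invisible.

\begin{lemma}\label{lem:hellinger}
Given $U$ and a regular $W$, the squared Hellinger distance between the laws of $\cF$ in the smoothed model and in the oblivious process is at most $CL^2\delta^4\ell/\tau^2$.
\end{lemma}
\begin{proof}
Condition also on the vectors $g_i$ and the lists. What remains is an adaptive experiment on $W$ with $2\ell$ observations, padded with $x_t=0$ if necessary. Let its prior covariance be $G=P_W\Sigma P_W+sI$ on $W$. The two laws correspond to $s=0$ and $s=2\delta^2$, and $c\tau^2I\preceq G\preceq3\tau^2I$ between these values. It suffices to bound the Fisher information for $s$ by $CL^2\ell/\tau^2$.

Let $G_t\preceq G$ be the posterior covariance after $t$ observations, and let $u_t=G_{t-1}x_t/(1+x_t^\top G_{t-1}x_t)^{1/2}$. Then $G_t=G_{t-1}-u_tu_t^\top$. The posterior mean moves by $u_tz_t$, where $z_t$ is conditionally standard normal. Put $w_t=G^{-1}u_t$ and $Y_t=\sum_{j\le t}w_jz_j$, so that
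\[
\|w_t\|\le C,\qquad\sum_tw_tw_t^\top\preceq G^{-1}\preceq C\tau^{-2}I.
\]
The score for $s$ is the posterior mean of the prior score $\frac12(\|G^{-1}P_W(\theta-\mu)\|^2-\tr G^{-1})$. It equals
\[
\tfrac12\Big(\|Y_{2\ell}\|^2-\sum_t\|w_t\|^2\Big)=\sum_t\Big[\ip{Y_{t-1}}{w_t}z_t+\tfrac12\|w_t\|^2(z_t^2-1)\Big].
\]
Its variance is $\E\sum_t\ip{Y_{t-1}}{w_t}^2+\frac12\E\sum_t\|w_t\|^4$. The second term is at most $C\ell/\tau^2$. For the first, write each $Y_{t-1}$ as a sum of $O(L)$ increments $Y_{\mathcal I}$ over dyadic intervals $\mathcal I$. Then
\[
\sum_t\ip{Y_{t-1}}{w_t}^2\le CL\sum_{\mathcal I}\sum_t\ip{Y_{\mathcal I}}{w_t}^2\le CL\tau^{-2}\sum_{\mathcal I}\|Y_{\mathcal I}\|^2,
\]
and $\E\sum_{\mathcal I}\|Y_{\mathcal I}\|^2\le CL\ell$.
\end{proof}

In the smoothed model, the posterior of $\vartheta$ at the exit differs slightly from the oblivious posterior. A small displacement removes the difference. Let $V=\sum x_tx_t^\top$ and $\xi^*=\sum x_t(r_t-\ip{x_t}\vartheta)$, summed over the risky pulls of the epoch before the exit.

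\begin{lemma}\label{lem:transport}
There is an affine map $\vartheta\mapsto\theta^\circ$ of $U$, determined by $\cF$ and with determinant at least $1/2$, with the following properties in the smoothed model. Given $\cF$, the law of $\theta^\circ$ is the marginal of $\post_\cF$ on $U$. Outside a rare event, $a:=(\theta^\circ-\vartheta)/\delta$ satisfies
\begin{equation}\label{eq:small}
\|a\|+\delta\|\xi^*\|\le C\sqrt{\kappa/L}.
\end{equation}
\end{lemma}
\begin{proof}
The target law is $\cN(m,\Psi^{-1})$ for some $m$, where $\Psi=\Sigma^{-1}+V$. Put $y=\delta(g+h)$ and $A=\Psi^{-1}V$. Given $\cF$ and $y$, we have $\vartheta\sim\cN(m-Ay,\Psi^{-1})$. Given $\cF$ alone, $y$ is Gaussian with some mean $\hat y$ and covariance $\Xi\preceq2\delta^2I$. We may therefore write
\[
\vartheta=m-A\hat y+\Psi^{-1/2}(I+M)^{1/2}z,\qquad M=\Psi^{-1/2}V\Xi V\Psi^{-1/2},
\]
where $z$ is standard Gaussian given $\cF$. Define $\theta^\circ=m+\Psi^{-1/2}z$. Since $V\Psi^{-1}V\preceq V$, we have $\tr M\le4\delta^2\ell\le1$. The determinant of the map is thus $\det(I+M)^{-1/2}\ge1/2$.

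Suppose the working space is regular. Then $V^{1/2}\Sigma V^{1/2}\succeq c\tau^2V$, and the identity
\[
A=\Sigma V^{1/2}(I+V^{1/2}\Sigma V^{1/2})^{-1}V^{1/2}
\]
shows that $\|A\|_{\rm op}\le C$. Consequently
\[
\|\Psi^{-1/2}((I+M)^{1/2}-I)\|_F\le\|\Psi^{-1/2}M\|_F=\|A\Xi V\Psi^{-1/2}\|_F\le C\delta^2\sqrt\ell.
\]
Let $\xi=\sum x_t\varepsilon_t$ over the same pulls as before. The gradient in $y$ of the joint log-posterior of $(\vartheta,y)$ is $\xi-y/(2\delta^2)$. It has posterior mean zero, so $\hat y=2\delta^2\E[\xi\mid\cF]$. By (T5), $\xi$ and $\E[\xi\mid\cF]$ both have norm at most $C\sqrt{\ell L}$ outside a rare event. Hence $\|a\|\le C\delta\sqrt{\ell L}$ outside a rare event.

Finally, $\xi^*=\xi+Vy$. The epoch offers at most $NS\le T^3$ distinct risky actions, all independent of $y$. So $\|Vy\|\le C\ell\delta\sqrt L$ outside a rare event. Now \eqref{eq:small} follows from $\delta^2\ell\le\kappa/L^2$.
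\end{proof}

\subsection{Construction of the adaptive adversary}\label{sec:attack}

The parameter has the same prior as before. In an epoch that begins after more than $D$ risky pulls, the adversary follows the oblivious process. In any other epoch it changes three of the draws.

\begin{enumerate}
\item[A1.] It chooses the new active space $U$ by Lemma \ref{lem:widen}, applied to the projections of $\theta$ and $\post_\cH$ on the old one.
\item[A2.] It draws $g$ from its conditional law in \eqref{eq:smooth} given $\vartheta+\delta(g+h)=P_U\theta$. It draws a uniform index $i^*\in[N]$, and sets $g_{i^*}=g$ and $\psi=P_U\theta-\delta g$.
\item[A3.] At the exit, it draws $(\vartheta,h)$ from its conditional law in \eqref{eq:smooth} given $\vartheta+\delta h=\psi$. It computes $\theta^\circ$ and $a$ as in Lemma \ref{lem:transport} and puts $\tilde h=h-a$, so that
\begin{equation}\label{eq:apparent}
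P_U\theta=\theta^\circ+\delta(g_{i^*}+\tilde h).
\end{equation}
It then draws the list of this stage so that it contains $(i^*,\tilde h)$, as described next.
\end{enumerate}

Let $Z=(\cF,\vartheta)$. For $u,v\in U$ define
\[
f_Z(u,v)=\exp\Big\{\delta\ip{\xi^*}{u+v+a}-\tfrac{\delta^2}2(u+v+a)^\top V(u+v+a)-\ip av-\tfrac12\|a\|^2\Big\},
\]
and let $f_Z^\wedge=f_Z\mathbf 1\{f_Z\le2\}$. Consider the experiment that draws an oblivious list and accepts each pair $(i,v)$ in it independently with probability $f_Z^\wedge(g_i,v)/2$. The adversary draws its list from this experiment, conditioned on the first accepted pair being $(i^*,\tilde h)$.

We add two safeguards, with a large universal constant $C_1$. Step A2 \emph{fails} if the conditional law from which $g$ was drawn has density greater than $e^{C_1\nu L}$ at $g$, relative to $\gamma$. Step A3 fails if the same holds for the law of $\tilde h$ given $(\psi,\cF)$, or if $f_Z(g_{i^*},\tilde h)>2$. After a failure, that draw and the rest of the epoch are made as in the oblivious process.

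\begin{lemma}\label{lem:budget}
For every $\theta$, this adversary is $b$-adaptive.
\end{lemma}
\begin{proof}
We compare each changed draw with its oblivious counterpart, conditionally on everything drawn before it. The ratio of the laws is at most $1+e^k$ in A1 and at most $1+e^{C_1\nu L}$ in A2.

In A3, given $(Z,i^*,\tilde h)$, the law of the list is dominated by the sum over $j\le K$ of the laws of an oblivious list whose $j$th pair is replaced by $(i^*,\tilde h)$. After integrating over $\tilde h$ and allowing for failure, the ratio is at most $1+KNe^{C_1\nu L}$.

Along any run, the product of these bounds is at most $\exp(CJ\nu L)\le\exp(C\kappa^3b_*)\le e^b$.
\end{proof}

\subsection{The analysis of one epoch}\label{sec:epoch}

Call an attacked epoch \emph{successful} if no step fails, $\|g\|\le2\sqrt d$, and in every stage up to the exit the current working space satisfies
\begin{equation}\label{eq:planted}
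\|P_Wg\|^2\ge d/5,\qquad|\ip{P_Wg}\psi|\le3\sqrt L\,\|\psi\|.
\end{equation}
Let $U(\cH)$ denote the active space at the end of $\cH$. A random pair $(\cH,v)$ is \emph{calibrated} if the law of $v$ given $\cH$ is the marginal of $\post_\cH$ on $U(\cH)$.

\begin{lemma}\label{lem:epoch}
Fix a history $\cH$ with at most $D$ risky pulls at the start of an epoch, and suppose that $(\cH,P_{U(\cH)}\theta)$ is calibrated. Let $\cH^+$ be the history after the attacked epoch. Then the epoch is successful outside a rare event. Moreover, the law of $(\cH^+,P_{U(\cH^+)}\theta)$ is close to that of a calibrated pair whose history has a law $\mathsf K(\cH,\cdot)$ within squared Hellinger distance $CL^2\delta^4\ell/\tau^2$ of the oblivious transition from $\cH$.
\end{lemma}
\begin{proof}
\emph{The planted model.} By Lemma \ref{lem:widen}(b), up to total variation $O(1/d)$ we may assume that $U$ is uniform and that $P_U\theta$ has the law \eqref{eq:smooth}. Ignore the safeguards for the moment. Rewards depend on $(\vartheta,h)$ only through $\psi$, so it does not matter that this pair is drawn late. The epoch therefore runs until the exit as in the smoothed model, except that $g=g_{i^*}$ for a uniform $i^*$. Call this the \emph{planted model}.

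Draw the oblivious lists of all stages in advance. The index $i^*$ occurs in them with probability at most $KS/N\le1/d$. If it does not occur, then $\psi$ and the working spaces up to the exit are independent of $g$. These spaces have dimension at least $0.23d$. Hence $\|g\|\le2\sqrt d$ and \eqref{eq:planted} hold outside a rare event.

\emph{Comparison with the smoothed model.} Let $\mathsf P_*$ be the law of $Z$ when rewards are generated by $\vartheta$ alone. The Gaussian likelihood ratio and the substitution $h=\tilde h+a$ show that:
\begin{itemize}
\item in the smoothed model, $(Z,g,\tilde h)$ has density $f_Z(g,\tilde h)$ relative to $\mathsf P_*\otimes\gamma\otimes\gamma$;
\item in the planted model, $(Z,i^*,\tilde h)$ has density $f_Z(g_{i^*},\tilde h)$ relative to $\mathsf P_*\otimes\mathrm{Unif}[N]\otimes\gamma$.
\end{itemize}
In particular, $Z$ has density $\bar f(Z)=\iint f_Z\,d\gamma\,d\gamma$ in the smoothed model.

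Call $Z$ \emph{good} if \eqref{eq:small} holds and the empirical measure of $g_1,\dots,g_N$ agrees with $\gamma$ to within $C/d$ on every sublevel set of a quadratic polynomial. By Lemma \ref{lem:transport} and (T4), $Z$ is good outside a rare event in the smoothed model.

Let $Z$ be good. Under $\gamma\otimes\gamma$ the mean of $\ln f_Z$ is at least $-C\kappa$, so $\bar f(Z)\ge3/4$. Also, $\ln f_Z$ is bounded above by a Gaussian variable whose mean and variance are at most $C\kappa/L$. Hence $\iint(f_Z-f_Z^\wedge)\,d\gamma\,d\gamma\le1/d$. Finally, $f_Z^\wedge=\int_0^2\mathbf 1\{s<f_Z\le2\}\,ds$, and $\ln f_Z(\cdot,v)$ is a quadratic polynomial. It follows that
\begin{equation}\label{eq:emp}
\hat f(Z):=\frac1N\sum_i\int f_Z^\wedge(g_i,v)\,\gamma(dv)\ \ge\ \bar f(Z)-C/d\ \ge\ 1/2.
\end{equation}

\emph{The list.} Restrict the planted model to the event that $Z$ is good and $f_Z(g_{i^*},\tilde h)\le2$. On this event $Z$ has density $\hat f$. Given $Z$, the pair $(i^*,\tilde h)$ has a density proportional to $f_Z^\wedge$. This is exactly the law of the first accepted pair in the experiment of A3, given that some pair is accepted. The adversary's list is therefore an oblivious list conditioned on some pair being accepted. By \eqref{eq:emp}, the conditioning event has probability at least $1-(3/4)^K$.

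Consequently the law of $(Z,\text{list})$ on the restricted event dominates the measure
\[
\mathbf 1\{Z\text{ good}\}\,(\bar f(Z)-C/d)\,\mathsf P_*(dZ)\cdot\Pr[\text{oblivious list}\in\cdot\,,\ \text{some pair accepted}\mid Z].
\]
This measure has mass $1-O(1/d)$. It is also dominated by the law of $(Z,\text{list})$ in the smoothed model, where the list is oblivious. So the two laws are close, and the restriction excluded only a rare event.

\emph{The safeguards.} Let $X\sim\cN(\mu,\Sigma')$ with $\Sigma'\succeq\Sigma$, and let $u\sim\gamma$ be independent of $X$. Relative to $\gamma$, the conditional density of $u$ given $X+\delta u$ is the ratio $p_X(X)/p_{X+\delta u}(X+\delta u)$ of Gaussian densities. Its logarithm is at most
\[
\tfrac{\delta^2}2\tr\Sigma'^{-1}+\delta u^\top\Sigma'^{-1}(X-\mu)+\tfrac{\delta^2}2u^\top\Sigma'^{-1}u.
\]
By \eqref{eq:cov}, this is at most $C\nu L$ outside a rare event. We apply this to $(X,u)=(\vartheta+\delta h,g)$ and to $(X,u)=(\vartheta,h)$. By the determinant bound in Lemma \ref{lem:transport}, passing from $h$ to $\tilde h=(\psi-\theta^\circ)/\delta$ multiplies the density relative to $\gamma$ by at most $2e^{-\ip a{\tilde h}}$. On the restricted event, $\tilde h$ has density at most $4$ given $Z$, so $|\ip a{\tilde h}|\le L$ outside a rare event. Thus failures are rare when $C_1$ is large enough.

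\emph{After the exit.} All later actions, and the space $U(\cH^+)$, are orthogonal to $g_{i^*}$ and $\tilde h$. By \eqref{eq:apparent}, the rest of the epoch runs as the oblivious process with $\theta^\circ$ in place of $\theta$, and $P_{U(\cH^+)}\theta=P_{U(\cH^+)}\theta^\circ$. Continue the smoothed model in the same way. By Lemma \ref{lem:transport}, it then moves from $\cF$ to $\cH^+$ exactly as the oblivious process does, and it ends in a calibrated pair.

Define $\mathsf K(\cH,\cdot)$ by running this continued smoothed model when the working space is regular, and the oblivious process otherwise. Irregularity is rare, so the claimed closeness holds. Lemma \ref{lem:hellinger} gives the Hellinger bound.
\end{proof}

\subsection{The average-case analysis}\label{sec:avg}

The preceding lemmas hold for each value of the policy's random seed, so we may condition on the seed when comparing laws. At epoch boundaries, the triple consisting of $\cH$, $P_{U(\cH)}\theta$ and the indicator that all attacked epochs were successful is a Markov chain. Initially the pair $(\cH,\theta)$ is calibrated. For histories with more than $D$ risky pulls, let $\mathsf K$ be the oblivious transition, which preserves calibration.

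By Lemma \ref{lem:epoch} and induction, the final history is within total variation $CJ/d\le C\kappa$ of the chain with transitions $\mathsf K$. Likewise, all attacked epochs are successful with probability at least $1-C\kappa$. Uniform lower bounds on the Hellinger affinities of transitions multiply along a chain. So the chain $\mathsf K$ is within squared Hellinger distance
\[
CJL^2\delta^4\ell/\tau^2\le CL^2\delta^4D/\tau^2=CL^2\nu^2/d\le C\kappa^4
\]
of the oblivious process. For small $\kappa$ we conclude that \emph{the complete histories under the two adversaries are within total variation $0.01$ of each other}.

Consider the oblivious process. The mean of each risky action is a centered Gaussian with variance at most $\tau^2$, and $\Delta/\tau=\sqrt\nu/36\ge\sqrt{L/\kappa}/36$. With probability at least $0.99$, all these means are at most $\Delta$ and $\|\theta\|\le2\tau\sqrt d\le1/2$. Such an instance is admissible, and each risky pull in it costs at least $\Delta$. By Markov's inequality, the policy makes more than $D$ risky pulls with probability at most
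\[
0.01+R_\pi(0)/(D\Delta)\le0.02.
\]

Now consider the adaptive adversary. With probability at least $0.9$, the policy makes at most $D$ risky pulls, every epoch is attacked successfully, and $\|\theta\|\le2\tau\sqrt d$. On this event $\|\psi\|\le4\tau\sqrt d$ in each epoch. By \eqref{eq:planted}, the mean of action $i^*$ in every stage up to the exit is
\[
\frac{\ip{P_Wg}{\psi+\delta g}}{2\sqrt d}\ge\frac{\delta\sqrt d}{10}-6\tau\sqrt L\ge\delta\sqrt d\Big(\frac1{10}-6\sqrt\kappa\Big)\ge3\Delta.
\]
At most $D/\ell\le J/2$ epochs contain $\ell$ or more risky pulls. In the others, the exit is at the end of the last stage. These epochs cover at least $T/4$ periods, and the policy plays the safe action in at least $T/4-D\ge T/8$ of them. Each such period costs at least $\Delta$. Hence
\[
\E\big[R^T\,\mathbf 1\{\|\theta\|\le1/2\}\big]\ge0.9\,\Delta T/8.
\]
Some fixed admissible parameter therefore gives at least this much expected regret, and the corresponding adversary is $b$-adaptive by Lemma \ref{lem:budget}. This proves \eqref{eq:goal} and Theorem \ref{thm:lb}.\qed

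\appendix
\section{Probability tools}

\begin{itemize}
\item[(T1)] \emph{Elliptical potential} \cite{aps}. If $\|x_t\|\le1$ and $\Lambda_t=I+\sum_{s\le t}x_sx_s^\top$, then $\sum_{t\le T}x_t^\top\Lambda_{t-1}^{-1}x_t\le2d\ln(1+T)$.

\item[(T2)] \emph{G-optimal design} \cite{kw}. Every finite $\mathcal A\subset\mathbb R^d$ carries a distribution $p^{\rm G}$ whose second moment matrix $\Gamma$ has range $\operatorname{span}\mathcal A$ and satisfies $x^\top\Gamma^+x\le d$ on $\mathcal A$.

\item[(T3)] \emph{Gaussian and spherical concentration} \cite{vershynin}. For $s\ge1$, each of the following holds with probability at least $1-2e^{-cs^2}$.
\begin{itemize}
\item A standard Gaussian $z\in\mathbb R^m$ satisfies $|\|z\|-\sqrt m|\le s$.
\item For a fixed matrix $A$, it satisfies $\|Az\|\le(1+s)\|A\|_F$.
\item The projection of a uniform unit vector of $\mathbb R^m$ on a fixed $j$-dimensional subspace has length within $s/\sqrt m$ of $\sqrt{j/m}$.
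\item For $j\le m$, the singular values of an $m\times j$ standard Gaussian matrix are within $\sqrt j+s$ of $\sqrt m$.
\end{itemize}

\item[(T4)] \emph{Uniform convergence} \cite[Chapter 8]{vershynin}. Sublevel sets of quadratic polynomials on $\mathbb R^d$ have VC dimension at most $(d+1)^2$. By the VC bound and the bounded differences inequality, the empirical measure of $N$ independent samples is within $Cd/\sqrt N$ of the true measure on all these sets, with probability at least $1-e^{-d^2}$.

\item[(T5)] \emph{Vector martingales.} Let $\xi=\sum_{t\le m}x_t\varepsilon_t$, with $x_t$ predictable, $\|x_t\|\le1$ and $\varepsilon_t$ standard Gaussian. Convexity of $s\mapsto\cosh\sqrt s$ gives $\cosh\|u+v\|+\cosh\|u-v\|\le2\cosh\|u\|\cosh\|v\|$. By symmetry of the noise, $\E\cosh(\lambda\|\xi\|)\le e^{\lambda^2m/2}$. Hence $\Pr[\|\xi\|\ge s\sqrt m]\le2e^{-s^2/2}$. By Jensen's inequality, the same bound holds for any conditional expectation of $\xi$.
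\end{itemize}

\end{document}
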